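\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\RE}{\mathrm{Re}\,}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\begin{center}
{\LARGE\bf The sharp threshold for nonnegative, second order unbiased estimation of mean squared prediction error}

\vspace{.3in}
{\sc Summary}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

An estimator of the mean squared prediction error (MSPE) of a small area predictor should be nonnegative, and its bias should be $o(m^{-1})$, where $m$ is the number of areas. The two requirements conflict when the random effects variance $A$ is small. We locate the conflict exactly for smooth parametric two-level models with one variance component, discrete or continuous, and for estimators whose second moments grow at most polynomially in $m$. Suppose that $A$ is at least $c(\log m)^{1/2}$ standard errors from zero. If $c>2/\pi$, an explicit, strictly positive estimator has bias $o(m^{-1})$ uniformly. If $c<2/\pi$, no nonnegative estimator does, and the least possible maximum bias is $m^{-1/2-\pi^2c^2/8+o(1)}$. For truncation at zero the corresponding threshold is $c=1$. We also show that no estimator attains the least bias for two different values of $c<2/\pi$. The conditions are verified for the Fay--Herriot model with unequal sampling variances and for the binomial-normal model.

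\vspace{2ex}
\noindent{\it Some key words:} Bias correction; Boundary of the parameter space; Empirical best predictor; Outer function; Small area; Tilting.

\section{\sc Introduction}

Model based small area estimates are published together with estimates of their MSPE. Since Prasad and Rao (1990), the accepted standard for the latter has been second order unbiasedness, that is, a bias of order $o(m^{-1})$. Datta and Lahiri (2000) and Das, Jiang and Rao (2004) reached this standard by Taylor expansion, and Jiang, Lahiri and Wan (2002) by the jackknife. A subtracted bias correction can, however, make the estimate negative.

Several remedies have been proposed. Lahiri and Maiti (2006) tilted the parameter estimate before inserting it in the MSPE function, and obtained a nonnegative, second order unbiased estimator for general two-level models. Hall and Maiti (2006) modified a double bootstrap correction to keep it positive. Jiang, Lahiri and Nguyen (2018) stressed how difficult it is to secure both properties, and estimated the logarithm of the MSPE instead. Hirose and Lahiri (2018) secured both in the Fay--Herriot model by adjusting the likelihood. These guarantees concern a fixed parameter with $A>0$. At such a parameter the probability of a negative estimate typically vanishes faster than any power of $m$, and even truncation at zero is harmless. The difficulty arises when $A$ is small relative to its standard error, a case whose practical importance is discussed by Molina, Rao and Datta (2015).

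This article determines how close to zero $A$ may come before the two properties become incompatible. Under the regularity conditions of Section 4, and for estimators with polynomially bounded second moments, the answer is
$$
\frac2\pi\,(\log m)^{1/2}\ \mbox{ standard errors.}
$$
The constant is the same for all the models covered, and it is not affected by nuisance parameters. Below the threshold we find the exact exponent of the least bias. Truncation at zero, and any nonnegative estimator within $O(m^{-1})$ in mean of the efficient plug-in estimator, need at least $(\log m)^{1/2}$ standard errors. To do better one must sometimes lower an estimate that is already positive.

It has long been known that nonnegativity can exclude exact unbiasedness; see LaMotte (1973), Berger (1990) and Jacob and Thiery (2015). Hartung (1981) minimized the bias among nonnegative quadratic estimators of variance components. We know of no published result that gives the least bias over general nonnegative estimators as a function of the distance from the boundary. Our construction adapts the Carleman--Goluzin--Krylov method of analytic continuation (Aizenberg, 1993), and the constant $2/\pi$ comes from an integral of the kind in Bode's (1945) gain--phase relation. Polyanskiy and Wu (2019) combined duality and complex analysis in other estimation problems. The device of squaring a signed Gaussian mixture, used in our lower bound, appears in density modelling (Rudi and Ciliberto, 2021).

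Section 2 sets out the model and the problem. Section 3 constructs the estimator, and Section 4 states the theorems. Section 5 verifies the conditions in two models, and Section 6 concludes. The theorems are proved in the Appendix.

\section{\sc The Model and Existing Methods}

Let $(y_j,\theta_j)$, $j=1,\ldots,m$, be independent. Only the $y_j$ are observed, and $\theta_j=x_j^T\beta+u_j$, where $u_j$ has mean zero and variance $A$. The marginal density of $y_j$, with respect to a $\sigma$-finite measure, is $p_j(y;\delta)$, where
$$
\delta=(A,\beta^T)^T\in\Delta=[0,A_1]\times\Xi
$$
and $\Xi$ is compact and convex. The true parameter lies in $K=[0,A_0]\times\Xi_0$. Here $0<A_0<A_1$, and $\Xi_0$ is a compact subset of the interior of $\Xi$ that has interior points. Thus $A=0$ is the only part of the boundary of $\Delta$ that the true parameter can approach.

Fix an area $i$ and a function $h$. The best predictor of $h(\theta_i)$ is $H(y_i;\delta)=E_\delta\{h(\theta_i)\mid y_i\}$. Any predictor $\hat h$ has MSPE $M(\delta)=M_1(\delta)+M_2(\delta)$, where
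$$
M_1(\delta)=E_\delta\{H(y_i;\delta)-h(\theta_i)\}^2,\qquad
M_2(\delta)=E_\delta\{\hat h-H(y_i;\delta)\}^2 .
$$
For an empirical best predictor, $M_2$ is typically of order $m^{-1}$. The standard estimators add terms of order $m^{-1}$ to a plug-in estimate of $M_1$. Tilting produces the same correction by moving the argument of $M_1$ through a distance of order $m^{-1}$. But $M_1$ vanishes at $A=0$, and keeping the estimate of $A$ nonnegative introduces a bias there of order $m^{-1/2}$.

Write $l_j=\log p_j$ and $\ell(\delta)=m^{-1}\sum_jl_j(y_j;\delta)$, and let $I(\delta)$ be the average Fisher information. With $M_1^{(1)}=\partial M_1/\partial A$, put
$$
\sigma^2(\beta)=m^{-1}\{I(0,\beta)^{-1}\}_{11},\qquad \tau(\beta)=M_1^{(1)}(0,\beta)\,\sigma(\beta).
$$
These give the Cram\'er--Rao standard errors $\sigma$ and $\tau$ for $A$ and $M_1$ at the boundary. For $c>0$ and an estimator $T$, define
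\begin{align*}
K_m(c)&=\{\delta\in K:\ A\ge c\,\sigma(\beta)(\log m)^{1/2}\},\\
\Bias_m(T,c)&=\sup_{\delta\in K_m(c)}|E_\delta T-M(\delta)| .
\end{align*}
Fix any $C_0>0$. Let $\mathcal T_m$ be the class of all estimators $T\ge0$ with $\sup_KE_\delta T^2\le m^{C_0}$. The object of study is
\begin{equation}
B_m(c)=\inf_{T\in\mathcal T_m}\Bias_m(T,c).
\end{equation}

\section{\sc The Proposed Estimator of the MSPE}

\subsection{\it Motivation}

Write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$, and let $Z$ be standard normal. Near the boundary, and in units of $\tau$, the problem resembles that of estimating $t\ge0$ from $t+Z$. The truncated estimator $(t+Z)_+$ has bias $E(t+Z)_-$, which is roughly $e^{-t^2/2}$. Second order unbiasedness calls for a bias of $o(m^{-1/2})$ in these units, so truncation needs $t$ to be about $(\log m)^{1/2}$.

We look for a very small function $\mu$ whose expectation cancels this bias for all $t\ge L$. Expectation multiplies an oscillation of frequency $\xi$ by $e^{-\xi^2/2}$, so only frequencies $|\xi|\le w$ matter at accuracy $e^{-w^2/2}$. Put $r(\xi)=\min(\xi^2,w^2)/2$. The distance over which these frequencies can be made to cancel turns out to be
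\begin{equation}\label{bode}
\frac1\pi\int_{-\infty}^\infty\frac{r(\xi)}{\xi^2}\,d\xi=\frac{2w}\pi .
\end{equation}
The choice $w=(\log m)^{1/2}$ suggests the threshold.

\subsection{\it Definition of the estimator}

We begin with an estimator that may be negative. Let $\hat\delta$ be a preliminary estimator with values in $\Delta$. Put $\delta'=\hat\delta+I(\hat\delta)^{-1}\nabla\ell(\hat\delta)$, and let $\bar\delta=(\bar A,\bar\beta^T)^T$ be the Euclidean projection of $\delta'$ onto $\Delta$. Define
\begin{align*}
N(\delta)&=M_1(\delta)+\nabla M_1(\delta)^TI(\delta)^{-1}\nabla\ell(\delta),\\
b_m(\delta)&=mE_\delta\{\nabla N(\delta)^TI(\delta)^{-1}\nabla\ell(\delta)\}
+\tfrac12\tr\big[E_\delta\{\nabla^2N(\delta)\}I(\delta)^{-1}\big].
\end{align*}
With $\kappa_m/m$ the leading term of $M_2$, as in Condition S.4 below, set
\begin{equation}
U=N(\bar\delta)+m^{-1}\{\kappa_m(\bar\delta)-b_m(\bar\delta)\}.
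\end{equation}

The next step does not depend on the model. For $w\ge1$ let
$$
s=w^{1/2},\qquad L=2w/\pi+s,\qquad \rho=e^{-s^2/2}/(2s).
$$
For $\RE z>0$ define
\begin{equation}\label{Q}
Q(z)=\frac1\pi\int_{-\infty}^\infty\frac{z\,r(\xi)}{z^2+\xi^2}\,d\xi
=\frac{wz+(w^2+z^2)\arctan(z/w)}{\pi}-\frac{z^2}2 .
\end{equation}
This function is analytic and extends continuously to the imaginary axis. For $|\xi|<w$ we have $Q(i\xi)=\xi^2/2+i\vartheta(\xi)$, where
$$
\vartheta(\xi)=\{w\xi+(w^2-\xi^2)\tanh^{-1}(\xi/w)\}/\pi .
$$
Let $P_s(u)=s/\{\pi(s^2+u^2)\}$. With $z=s+i\eta$, put
\begin{align}
f(\eta)&=(2\pi z^2)^{-1}\exp\{z^2/2-Lz+Q(z)\},\qquad J=f*P_s,\nonumber\\
\mu(x)&=\int_{-w}^wJ(\xi)\exp\{-i\xi(x-L)-i\vartheta(\xi)\}\,d\xi .
\end{align}
The function $\mu$ is real because $J(-\xi)=\overline{J(\xi)}$. Writing $\hat\tau=\tau(\bar\beta)$, we define the proposed estimator by
\begin{equation}
T_w=\max(U,\,2\rho\hat\tau)-\hat\tau\,\mu(U/\hat\tau-2\rho).
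\end{equation}
Lemma 1 of the Appendix shows that $|\mu|\le\rho$. Hence
\begin{equation}\label{close}
T_w\ge\rho\hat\tau>0,\qquad |T_w-U_+|\le3\rho\hat\tau .
\end{equation}
By continuity, whenever $T_w\le\max_AM_1(A,\bar\beta)$ it equals $M_1(\tilde A,\bar\beta)$ for some $\tilde A$. In that event it is a tilted estimate in the sense of Lahiri and Maiti (2006).

\section{\sc Theoretical Properties}

In the following conditions all bounds are uniform in $m$ and $j$, and derivatives on the boundary of $\Delta$ are one-sided.\\[.1in]
{\bf Condition S:}
\begin{enumerate}
\item Each $p_j(y;\cdot)$ is positive and five times continuously differentiable on $\Delta$. The derivatives of $l_j$ of orders one to five are bounded on $\Delta$ by a function $W_j(y)$, and $E_\delta W_j^k$ is bounded on $\Delta$ for every $k$. The eigenvalues of $I(\delta)$ are bounded away from zero on $\Delta$.
\item For every $k$, $\sup_KE_\delta\|m^{1/2}(\hat\delta-\delta)\|^k$ is bounded.
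\item $M_1$ has bounded continuous derivatives up to order four on $\Delta$. Also $M_1(0,\beta)=0$, and $M_1(A,\beta)\ge A/C$ for some constant $C$.
\item $\sup_KM_2=O(m^{-1})$. There are known, bounded, equicontinuous functions $\kappa_m$ on $\Delta$ such that $\sup_{K_m(c)}|mM_2-\kappa_m|\to0$ for every $c>0$.
\end{enumerate}

Conditions S.1 and S.2 are the usual requirements for one-step likelihood estimation. The parameter is the variance $A$ and not its square root, which keeps the information nonsingular at zero in the models of Section 5. Condition S.3 says that the MSPE of the best predictor vanishes linearly with $A$. Condition S.4 is the usual second order approximation of the MSPE, and Section 5 shows how to check it. No continuity or nonlattice condition is placed on the data.

Let $Q_1$ be the function (\ref{Q}) with $w=1$. For $0<c\le2/\pi$ put
$$
\iota(c)=\sup_{x>0}\{Q_1(x)-(2/\pi-c)x\}.
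$$
Since $Q_1(x)$ increases to $1/2$, we have $\iota(c)\le\iota(2/\pi)=1/2$. Since $(1+x^2)\arctan x>x$, the choice $x=c$ gives $\iota(c)>c^2/2$.\\[.15in]
{\bf Theorem 1:} Assume Condition S and let $w=(\log m)^{1/2}$. Then $T_w$ is strictly positive, has bounded second moment on $K$, and satisfies the following.\\
(i) For every $c>2/\pi$, $\Bias_m(T_w,c)=o(m^{-1})$.\\
(ii) For $0<c\le2/\pi$, $\Bias_m(T_w,c)\le m^{-1/2-\iota(c)+o(1)}$.\\
(iii) For every $c>0$, $\sup_{K_m(c)}E_\delta(T_w-U)^2=o(m^{-1})$.\\[.1in]

Part (iii) shows that positivity costs nothing in first order variance on these sets. The next theorem shows that the constant in part (i) cannot be reduced.\\[.15in]
{\bf Theorem 2:} Assume Condition S. For $0<c<2/\pi$,
\begin{equation}\label{main}
B_m(c)=m^{-1/2-\pi^2c^2/8+o(1)} .
\end{equation}
This order is attained by $T_w$ with $w=(\pi c/2)(\log m)^{1/2}$. The lower bound in (\ref{main}) needs only S.1, S.3 and $\sup_KM_2\le m^{-1+o(1)}$.\\[.1in]

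The exponent in (\ref{main}) exceeds $-1$, so second order unbiasedness is impossible below the threshold. Letting $c\downarrow0$ shows that every estimator in $\mathcal T_m$ has maximum bias at least $m^{-1/2-o(1)}$ on $K$. The bias of $U$ is $O(m^{-1})$ on all of $K$, so the loss is due to the sign constraint. By the last sentence of the theorem, a change of predictor does not help as long as its excess risk is at most $m^{-1+o(1)}$.

The optimal estimator in Theorem 2 depends on $c$. This cannot be avoided.\\[.15in]
{\bf Theorem 3:} Assume Condition S and let $0<c<2/\pi$. If $T\in\mathcal T_m$ and $\Bias_m(T,c)\le m^{-1/2-\pi^2c^2/8+o(1)}$, then for every $c_1>c$,
$$
\Bias_m(T,c_1)=m^{-1/2-\pi^2c^2/8+o(1)} .
$$

Thus an estimator that is optimal for one $c<2/\pi$ is optimal for no other, and is not second order unbiased on any $K_m(c_1)$. The last result concerns the familiar ways of enforcing nonnegativity.\\[.15in]
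{\bf Theorem 4:} Assume Condition S.\\
(i) $\Bias_m(U_+,c)$ is $o(m^{-1})$ for $c>1$, and is $m^{-1/2-c^2/2+o(1)}$ for $0<c<1$.\\
(ii) Let $0<c<1$, fix $\beta\in\Xi_0$, and let $\delta$ have $A=c\,\sigma(\beta)(\log m)^{1/2}$. Suppose that $T\ge0$, and that either $E_\delta(U-T)_+$ or $E_\delta|T-M_1(\bar\delta)|$ is $O(m^{-1})$. Then $E_\delta T-M(\delta)\ge m^{-1/2-c^2/2+o(1)}$.\\[.1in]

Part (ii) covers every rule that alters only the negative values of $U$, and every tilt of $\bar\delta$ of mean size $O(m^{-1})$. Together with Theorem 1, it shows that a single estimator has maximum bias of strictly smaller order than all of these on $K_m(c)$, for every $0<c<1$.

\section{\sc Examples}

We first give a sufficient condition for S.4. Let $\hat h=H(y_i;\tilde\delta)$, where the first two derivatives of $H$ in $\delta$ are bounded by a function of $y_i$ with bounded moments of all orders. Suppose that $\tilde\delta$ takes values in $\Delta$ and satisfies S.2. Suppose also that, uniformly on each $K_m(c)$ and in every mean,
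$$
\tilde\delta-\delta=m^{-1}\textstyle\sum_j\psi_j(y_j;\delta)+o(m^{-1/2}).
$$
Here the $\psi_j$ are centred, with bounded moments, and their average covariance $\Sigma_m(\delta)$ is equicontinuous. Expand $H$ to first order and drop the $i$th summand, which is of order $m^{-1}$. The rest of the sum is independent of $y_i$, so S.4 holds with
$$
\kappa_m(\delta)=\tr\{\Sigma_m(\delta)E_\delta(\nabla H\nabla H^T)\}.
$$
By (\ref{lin}) below, $\tilde\delta=\bar\delta$ qualifies whenever S.1 and S.2 hold, with $\Sigma_m=I^{-1}$. In both examples the $x_j$ are bounded, and the eigenvalues of $m^{-1}\sum_jx_jx_j^T$ are bounded away from zero.\\[.1in]
{\it Example 1: The Fay--Herriot model.} Let $u_j\sim N(0,A)$ and $y_j\mid\theta_j\sim N(\theta_j,D_j)$, with known $D_j$ bounded away from zero and infinity (Fay and Herriot, 1979). Condition S.1 holds with $W_j=C(1+y^2)$. The least squares estimator of $\beta$ and the Prasad--Rao moment estimator of $A$, projected onto $\Delta$, satisfy S.2. Put $g=AD_i/(A+D_i)$. Then $M_1=g$ for $h(\theta)=\theta$, and $M_1=e^{2x_i^T\beta+2A}(1-e^{-g})$ for $h(\theta)=e^\theta$. In both cases S.3 holds, and the derivatives of $H$ are bounded by $Ce^{C|y_i|}$. The threshold is
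$$
A=\frac2\pi\left(\frac{2\log m}{\sum_jD_j^{-2}}\right)^{1/2}.
$$
{\it Example 2: The binomial-normal model.} Let $u_j\sim N(0,A)$ and let $h$ be the logistic function. Given $\theta_j$, let $y_j$ be binomial with parameters $n_j$ and $h(\theta_j)$, where $2\le n_j\le C$. Take $\theta\sim N(a,A)$. For a function $F$ with bounded derivatives of all orders, $EF(\theta)$ is smooth on $A\ge0$, with $\partial_AEF=EF''/2$. The sample space is finite, so $l_j$, $H$ and $M_1$ have bounded derivatives. Differentiation gives $M_1^{(1)}(0,\beta)=h'(x_i^T\beta)^2$. Since $M_1>0$ for $A>0$, S.3 follows by compactness.

The statistic $Y_j=(y_j/n_j,\ y_j(y_j-1)/\{n_j(n_j-1)\})$ has mean $q(x_j^T\beta,A)$, where $q(a,A)=(Eh(\theta),Eh^2(\theta))$. The Jacobian determinant of $q$ is
$$
Eh'\,E(hh')'-Eh''\,E(hh').
$$
At $A=0$ it equals $h'(a)^3$. For $A>0$, Stein's identity shows that it is $A^{-1}(Eh')^2$ times the covariance of $\theta$ and $h(\theta)$ under the law of $\theta$ reweighted by $h'$. It is therefore always positive. The level curves of the first coordinate of $q$ are graphs over $A$, and the second coordinate increases strictly along them. So $q$ is one-to-one, and it is bi-Lipschitz on compact rectangles. The information inequality for $Y_j$ now gives the lower bound on $I$ in S.1.

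Write $q_j(\delta)=q(x_j^T\beta,A)$, and let $\hat\delta$ minimize $\sum_j\|Y_j-q_j(d)\|^2$ over $d\in\Delta$. Comparing the criterion at $\hat\delta$ and at $\delta$ gives
$$
\|\hat\delta-\delta\|\le C\sup_{d\in\Delta}\Big\|m^{-1}\sum_j\nabla q_j(d)^T\{Y_j-q_j(\delta)\}\Big\| .
$$
The right side is $O(m^{-1/2})$ in every mean, by the inequalities of Sobolev and Rosenthal. This proves S.2.

\section{\sc Conclusions}

For the models and estimators considered here, nonnegativity and uniform second order unbiasedness are compatible outside a boundary layer of width $(2/\pi)(\log m)^{1/2}$ standard errors, and incompatible inside it. The least bias inside the layer has an exponent that does not depend on the model. It is attained by applying a single model-free function to a studentized, bias corrected estimate.

The results are asymptotic. The margin $s=w^{1/2}$ is negligible relative to $w$ only for very large $m$. We have not studied the estimator numerically, and we claim no gain at the values of $m$ met in surveys. The critical case $c=2/\pi$ is not settled. Neither is the case of several variance components that vanish together.

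\vspace{.3in}
\begin{center}{\Large\sc Appendix}\end{center}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Throughout, $C$ is a generic constant and $\varphi_v$ is the $N(0,v)$ density, with $\varphi=\varphi_1$. We write $V=O_*(a_m)$ if every $L^k$ norm of $V$ is $O(a_m)$, uniformly over the parameters under discussion; $o_*$ is defined in the same way. By Rosenthal's inequality, a centred average of independent terms with bounded moments is $O_*(m^{-1/2})$.

Suppose that $F(y;\delta)$ and its first two derivatives are bounded by a power of $1+W_j$. Integration along segments and Fubini's theorem show that $E_\delta F$ is continuously differentiable, with gradient $E_\delta(\nabla F+F\nabla l_j)$. Hence $E_\delta\nabla\ell=0$ and $E_\delta\nabla^2\ell=-I$. Moreover $I$ has three bounded derivatives, and $b_m$ is bounded and Lipschitz. The functions $m^{1/2}\sigma$ and $m^{1/2}\tau$ are Lipschitz and bounded away from zero and infinity.\\[.1in]

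\noindent{\bf Lemma 1:} We have $|\mu(x)|\le\rho$ and $|\mu'(x)|\le C\rho w^4/(1+|x|)$. Put $e(t)=E\{(t+Z)_--\mu(t+Z)\}$. Then
\begin{align}
|e(t)|&\le\rho e^{-w^2/2}&&(t\ge L),\label{e1}\\
|e(t)|&\le\rho e^{-w^2/2}+\rho\exp\{s'(L-t)-Q(s')\}&&(t<L,\ s'\ge2s).\label{e2}
\end{align}

\noindent{\bf Proof:} By (\ref{Q}), $\RE Q(s+i\eta)=(P_s*r)(\eta)$, and likewise on every vertical line. Thus $0\le\RE Q\le w^2/2$ and $\RE Q(i\xi)=r(\xi)$. Since $\{r(\eta+u)+r(\eta-u)\}/2\le\eta^2/2+r(u)$, (\ref{bode}) gives
$$
\RE Q(s+i\eta)\le\eta^2/2+2ws/\pi .
$$
Therefore $|f(\eta)|\le e^{-s^2/2}/\{2\pi(s^2+\eta^2)\}$ and $\|f\|_1\le\rho$. As $s\ge1$, each of $\|J\|_1$, $\|J\|_\infty$ and $\|J'\|_1$ is at most $\rho$. This gives $|\mu|\le\rho$ and $|\mu'|\le\rho w$. The total variation of $\vartheta$ on $[-w,w]$ is $O(w^2)$, so integration by parts gives $|\mu'(x)|\le C\rho w^3/|x-L|$. The stated bound on $\mu'$ follows because $L\le2w$.

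Let $G_t(\zeta)=\exp\{-\zeta(t-L)-Q(\zeta)\}$ and $z=s+i\eta$. Laplace inversion gives $x_-=(2\pi)^{-1}\int z^{-2}e^{-zx}d\eta$. Taking expectations in this formula and in the definition of $\mu$, we obtain
\begin{equation}\label{two}
E(t+Z)_-=\int f(\eta)G_t(z)\,d\eta,\qquad
E\mu(t+Z)=\int_{-w}^wJ(\xi)G_t(i\xi)\,d\xi .
\end{equation}
For $t\ge L$ the function $G_t$ is bounded and analytic in the right half-plane, so Poisson's formula gives
\begin{equation}\label{poi}
G_t(z)=\int P_s(\xi-\eta)G_t(i\xi)\,d\xi .
\end{equation}
Hence $e(t)=\int_{|\xi|>w}J(\xi)G_t(i\xi)d\xi$. Since $|G_t(i\xi)|=e^{-w^2/2}$ for $|\xi|>w$, (\ref{e1}) follows.

For $t<L$, the function $G_t$ is still bounded in the strip $0\le\RE\zeta\le s'$. The kernel $2s/\{(z-\zeta)(\bar z+\zeta)\}$ equals $2\pi P_s(\xi-\eta)$ at $\zeta=i\xi$, and its only pole in the strip is $z$. By the residue theorem, the two sides of (\ref{poi}) differ by at most
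$$
\frac1{2\pi}\int\frac{2s\,|G_t(s'+i\xi)|}{(s'-s)^2+(\xi-\eta)^2}\,d\xi\ \le\ \sup_\xi|G_t(s'+i\xi)| .
$$
Both $P_{s'}$ and $w^2/2-r$ are symmetric and unimodal, so $\RE Q(s'+i\xi)\ge Q(s')$. The supremum is therefore at most $\exp\{s'(L-t)-Q(s')\}$. Substitution in (\ref{two}) proves (\ref{e2}). \hfill$\Box$\\[.1in]

\noindent{\bf Lemma 2:} Uniformly on $K$, $U=N(\delta)+O_*(m^{-1})$. For every $c>0$, $\Bias_m(U,c)=o(m^{-1})$.\\[.05in]

\noindent{\bf Proof:} We have $E_\delta N(\delta)=M_1(\delta)$ and $E_\delta\nabla N(\delta)=\nabla M_1-II^{-1}\nabla M_1=0$. Thus $\nabla N(\delta)$ and $\nabla^2N(\delta)-E_\delta\nabla^2N(\delta)$ are $O_*(m^{-1/2})$. The third derivatives of $N$ are bounded by $C(1+\bar W)$, where $\bar W=m^{-1}\sum_jW_j$. So for any $\Delta$-valued $d=\delta+O_*(m^{-1/2})$,
\begin{equation}\label{tay}
N(d)-N(\delta)=\nabla N(\delta)^T(d-\delta)+\tfrac12(d-\delta)^TE_\delta\{\nabla^2N(\delta)\}(d-\delta)+O_*(m^{-3/2}),
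\end{equation}
and this is $O_*(m^{-1})$. The same argument, with $M_1$ replaced by a coordinate of $\delta$ and with $d=\hat\delta$, gives
$$
\delta'=\delta+I(\delta)^{-1}\nabla\ell(\delta)+O_*(m^{-1}).
$$
Since $\|\bar\delta-\delta\|\le\|\delta'-\delta\|$, we may take $d=\bar\delta$ in (\ref{tay}), and the first assertion follows.

On $K_m(c)$ the distance from $\delta$ to the complement of $\Delta$ is at least $C^{-1}(\log m/m)^{1/2}$. Hence $P_\delta(\bar\delta\ne\delta')\to0$ uniformly, and H\"older's inequality gives
\begin{equation}\label{lin}
\bar\delta-\delta=I(\delta)^{-1}\nabla\ell(\delta)+o_*(m^{-1/2}).
\end{equation}
Inserting this in (\ref{tay}) gives $E_\delta N(\bar\delta)=M_1(\delta)+b_m(\delta)/m+o(m^{-1})$. Condition S.4 and the equicontinuity of $\kappa_m-b_m$ complete the proof. \hfill$\Box$\\[.1in]

Put $t=t(\delta)=M_1(\delta)/\tau(\beta)$. By S.3, $t$ lies between constant multiples of $m^{1/2}A$, and $t=\{1+O(A)\}A/\sigma(\beta)$. In particular,
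\begin{equation}\label{tc}
\inf_{K_m(c)}t=\{c+o(1)\}(\log m)^{1/2}.
\end{equation}

\noindent{\bf Lemma 3:} Let $\chi=\chi_m$ be Lipschitz functions with
$$
|\chi(x)|\le x_-+\epsilon_m,\qquad|\chi'(x)|\le1(x\le1)+\epsilon_m/(1+|x|),
$$
where $\epsilon_m\to0$. Put $X=U/\hat\tau$. Then, uniformly on each $K_m(c)$, we have $\chi(X)=o_*(1)$ and
$$
E_\delta\{\hat\tau\chi(X)\}=\tau(\beta)E\chi(t+Z)+o(m^{-1}).
$$

\noindent{\bf Proof:} Let $S$ be the first coordinate of $I(\delta)^{-1}\nabla\ell(\delta)$, scaled to have unit variance. At $A=0$ only the first coordinate of $\nabla M_1$ is nonzero. Hence
$$
N(\delta)=M_1(\delta)+\tau S+O_*(Am^{-1/2}).
$$
Also $\tau/\hat\tau=1+O_*(m^{-1/2})$, and $1\le t\le Cm^{1/2}$ for large $m$. By Lemma 2,
$$
X=t+S+R,\qquad R=O_*(tm^{-1/2}).
$$
Both $S$ and $R$ are $O_*(1)$, so the event $F=\{|S|+|R|>t/2\}$ has probability $O(t^{-4})$. Since $t\to\infty$ uniformly, $\chi(X)=o_*(1)$. It follows that $E|(\hat\tau-\tau)\chi(X)|=o(m^{-1})$.

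Outside $F$, the segment from $t+S$ to $X$ lies in $[t/2,\infty)$, where $|\chi'|\le2\epsilon_m/t$. Thus
$$
E|\chi(X)-\chi(t+S)|\le Ctm^{-1/2}\{\epsilon_m/t+P(F)^{1/2}\}=o(m^{-1/2}).
$$
Finally we use the nonuniform Berry--Esseen theorem (Bikelis, 1966). For a standardized sum $S$ of independent variables, it states that $|P(S\le x)-P(Z\le x)|$ is at most $C(1+|x|)^{-3}$ times the sum of the third absolute moments of the summands. That sum is $O(m^{-1/2})$ here. Integration by parts gives
$$
|E\chi(t+S)-E\chi(t+Z)|\le Cm^{-1/2}\int\frac{|\chi'(t+x)|}{(1+|x|)^3}\,dx\le Cm^{-1/2}(t^{-2}+\epsilon_m).
$$
The lemma follows because $\tau=O(m^{-1/2})$. \hfill$\Box$\\[.1in]

\noindent{\bf Proof of Theorem 1:} For the moment let $w$ be any fixed positive multiple of $(\log m)^{1/2}$. We have $T_w=U+\hat\tau\chi(X)$ with $\chi(x)=(x-2\rho)_--\mu(x-2\rho)$. Since $\rho w^4\to0$, Lemma 1 shows that $\chi$ satisfies the conditions of Lemma 3. This proves (iii). Positivity and the moment bound follow from (\ref{close}) and Lemma 2. By Lemmas 2 and 3, uniformly on $K_m(c)$,
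\begin{equation}\label{bias}
E_\delta T_w-M(\delta)=\tau(\beta)\,e(t-2\rho)+o(m^{-1}).
\end{equation}
Take $s'=xw$ in (\ref{e2}), where $x>0$ is fixed but arbitrary, and note that $Q(xw)=w^2Q_1(x)$. For $0<\gamma\le2/\pi$ this gives
\begin{equation}\label{prof}
\sup_{t\ge\{\gamma-o(1)\}w}|e(t)|\le\exp[-\{\iota(\gamma)-o(1)\}w^2].
\end{equation}
Now let $w=(\log m)^{1/2}$. If $c>2/\pi$, then by (\ref{tc}) we have $t-2\rho\ge L$ on $K_m(c)$ for large $m$. By (\ref{e1}), the first term on the right of (\ref{bias}) is $O(\rho/m)$, which proves (i). Part (ii) follows from (\ref{tc}), (\ref{bias}) and (\ref{prof}). \hfill$\Box$\\[.1in]

The lower bounds rest on a signed mixture of normal densities. Its centres all exceed $L$, yet it is a nonnegative function with a negative mean. In Lemmas 4 and 5, $L$ and $t$ are free variables.\\[.1in]
{\bf Lemma 4:} Let $\gamma>1$ and $\alpha_+>\pi^2/8$. There is an $\alpha_-<\pi^2/8$ with the following property. For every integer $k\ge1$ and all sufficiently large $L$, some real signed measure $\lambda$ on $[L,\infty)$ satisfies
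\begin{gather}
\int\varphi(x-t)\,\lambda(dt)\ge0\ \mbox{ for all }x,\qquad\int t\,\lambda(dt)\le-1,\label{d1}\\
\int t^k\,|\lambda|(dt)\le e^{\alpha_+L^2},\qquad|\lambda|([L,\gamma L))\le e^{\alpha_-L^2}.\label{d2}
\end{gather}

\noindent{\bf Proof:} {\it Step 1: two auxiliary functions.} Put $u_0=2(\gamma-1)$. The functions $e^{-iu\xi}$, $u\ge u_0$, span a dense subspace of $C^2[-2,2]$. Indeed, a functional annihilating them is a compactly supported distribution whose entire Fourier transform vanishes on a half-line. Approximate $i\xi-\xi^2$ from this span, take real parts of the coefficients, and subtract a small multiple of $e^{-iu_0\xi}$ to make the value at zero vanish. We obtain a finite sum $\Theta_2(z)=\sum a_je^{-u_jz}$, with real $a_j$ and $u_j\ge u_0$, such that
$$
\Theta_2(0)=0,\qquad\Theta_2'(0)\ge1/2,\qquad\RE\Theta_2(i\xi)\le0\quad(|\xi|\le2).
$$
The last property holds because $\RE\Theta_2(i\xi)$ is even, vanishes at zero and has negative second derivative on $[-2,2]$. Fix $\nu>0$ with $\nu\sum|a_j|\le\min\{1,(\alpha_+-\pi^2/8)/4\}$. Then choose $0<\omega<\pi/4$ with $4\omega/\pi+\nu/2>1$.

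We have $\pi^{-1}\int\min(\xi^2,\omega^2)\xi^{-2}d\xi=4\omega/\pi$. Hence there are $\epsilon\in(0,1/2)$ and a smooth even function $R_1$, equal to $\omega^2$ outside a compact set, such that
$$
0\le R_1(\xi)\le\min\{(1-\epsilon)\xi^2,\omega^2\},\qquad\frac1\pi\int\frac{R_1(\xi)}{\xi^2}\,d\xi+\frac\nu2>1 .
$$
Define
$$
n(u)=\frac1\pi\int\{R_1(\xi)-\omega^2\}\cos(u\xi)\,d\xi,\qquad\Theta_1(z)=\omega^2+\int_0^\infty e^{-zu}n(u)\,du .
$$
The function $n$ decreases rapidly, and cosine inversion gives $\RE\Theta_1(i\xi)=R_1(\xi)$. Thus $\Theta_1(0)=0$. Poisson's formula on the positive real axis gives $\Theta_1'(0)=\pi^{-1}\int R_1(\xi)\xi^{-2}d\xi$.

Put $\Theta=\Theta_1+\nu\Theta_2$ and $R(\xi)=\RE\Theta(i\xi)$. Every derivative of $\Theta$ is bounded on the imaginary axis, and
\begin{equation}\label{Th}
\Theta'(0)>1,\qquad-C\xi^2\le R(\xi)\le(1-\epsilon)\xi^2,\qquad2\sup R<\alpha_+ .
\end{equation}
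For $|\xi|>2$ the middle upper bound holds because $R\le\omega^2+1\le2$.

{\it Step 2: a signed mixture.} Let $\lambda_0$ be the real integrable function on $[0,\infty)$ with Laplace transform
$$
\Lambda(z)=(1+z)^{-1}\exp\{L^2\Theta(z/L)\}.
$$
It exists because the exponential series converges in the convolution algebra of finite measures on $[0,\infty)$. The $j$th derivative of $\Lambda(i\xi)$ is at most $CL^je^{L^2\sup R}/(1+|\xi|)$ in modulus. Plancherel's theorem and the Cauchy--Schwarz inequality give
\begin{equation}\label{n1}
\int(1+u)^k|\lambda_0(u)|\,du\le CL^{k+1}e^{L^2\sup R}.
\end{equation}
The factor $\exp\{\nu L^2\Theta_2(z/L)\}$ is the transform of a unit mass at zero plus a measure on $[u_0L,\infty)$. It therefore does not affect $\lambda_0$ on $[0,u_0L)$. The same estimate, applied with $\Theta_1$ in place of $\Theta$, gives
\begin{equation}\label{n2}
\int_0^{u_0L}|\lambda_0(u)|\,du\le CLe^{\omega^2L^2}.
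\end{equation}

Let $g(x)=\int\varphi_2(x-L-u)\lambda_0(u)\,du$. Its transform on the imaginary axis is $G(z)=e^{z^2-Lz}\Lambda(z)$. By (\ref{Th}),
$$
e^{-C\xi^2}\le|G(i\xi)|^2\le e^{-2\epsilon\xi^2}.
$$
So $\|g\|_2^2$ is bounded away from zero. Also
$$
-G'(i\xi)/G(i\xi)=L\{1-\Theta'(0)\}+O(1+|\xi|).
$$
By Plancherel's theorem,
\begin{equation}\label{mean}
\frac{\int xg(x)^2dx}{\|g\|_2^2}=\frac{\int\{-G'(i\xi)/G(i\xi)\}|G(i\xi)|^2d\xi}{\int|G(i\xi)|^2d\xi}=L\{1-\Theta'(0)\}+O(1),
\end{equation}
which is at most $-1$ for large $L$.

{\it Step 3: squaring.} Let $\lambda$ be the image of the measure
$$
\|g\|_2^{-2}\varphi_4(u-u')\lambda_0(u)\lambda_0(u')\,du\,du'
$$
under the map $t=L+(u+u')/2$. The identity
$$
\varphi_2(x-a)\varphi_2(x-a')=\varphi_4(a-a')\,\varphi\{x-(a+a')/2\}
$$
shows that $\int\varphi(x-t)\lambda(dt)=g(x)^2/\|g\|_2^2$. This and (\ref{mean}) give (\ref{d1}). The first bound in (\ref{d2}) follows from (\ref{Th}) and (\ref{n1}). If $t<\gamma L$, then both $u$ and $u'$ are less than $u_0L$. So (\ref{n2}) gives the second bound for any $\alpha_-\in(2\omega^2,\pi^2/8)$. \hfill$\Box$\\[.1in]

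We now pass to a least favourable line. Fix $\beta_0$ in the interior of $\Xi_0$, let $\delta_0=(0,\beta_0^T)^T$, and write $\sigma=\sigma(\beta_0)$ and $\tau=\tau(\beta_0)$. Let $v$ be the first column of $I(\delta_0)^{-1}/(m\sigma)$, and put $\delta_t=\delta_0+tv$. Then $\|v\|=O(m^{-1/2})$, the first coordinate of $v$ is $\sigma$, and
$$
mv^TI(\delta_0)v=1,\qquad M_1(\delta_t)=\tau t+O(t^2/m).
$$
Let $c'>c$ and $0<\eta<1/10$. For large $m$, $\delta_t\in K_m(c)$ whenever $c'(\log m)^{1/2}\le t\le2m^\eta$. We write $E_t$ and $P_t$ for expectation and probability under $\delta_t$.\\[.1in]
{\bf Lemma 5:} Assume S.1, S.3 and $\sup_KM_2\le m^{-1+o(1)}$. Let $T\in\mathcal T_m$ have $\Bias_m(T,c)\le m^{-1/2}$. Put $L=c'(\log m)^{1/2}$, and let $\lambda$ be given by Lemma 4 with $k\ge1+1/(2\eta)$. Then, for large $m$ and with $C$ independent of $T$,
\begin{equation}\label{key}
1\le Cm^{1/2}\int_L^{m^\eta}|E_tT-M(\delta_t)|\,|\lambda|(dt)+Cm^{-1/2+5\eta+\alpha_+c'^2}.
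\end{equation}

\noindent{\bf Proof:} Let $Z_m=mv^T\nabla\ell(\delta_0)$, and define
$$
\Omega=\big\{Z_m\le2m^\eta,\ \ \bar W\le m^\eta,\ \ \|\nabla^2\ell(\delta_0)+I(\delta_0)\|\le m^{-1/2+2\eta}\big\}.
$$
Under $P_t$, uniformly in $0\le t\le m^\eta$, we have $Z_m=t+O_*(1)$, $\bar W=O_*(1)$ and $\nabla^2\ell(\delta_0)+I(\delta_0)=O_*(m^{-1/2+\eta})$. Hence $P_t(\Omega^c)$ is smaller than every power of $m^{-1}$. The moment bound on $T$ then gives $E_t(T1_{\Omega^c})=O(m^{-1})$.

On $\Omega$, Taylor's theorem gives, for $0\le t\le2m^\eta$,
\begin{equation}\label{lr}
dP_t/dP_0=e^{tZ_m-t^2/2}\{1+O(m^{-1/2+4\eta})\}.
\end{equation}
For all $t\ge0$ define
$$
V(t)=\tau^{-1}E_0\big(T1_\Omega\,e^{tZ_m-t^2/2}\big).
$$
Because $T\ge0$, (\ref{lr}) implies that $E_t(T1_\Omega)=\tau V(t)\{1+O(m^{-1/2+4\eta})\}$ for $t\le2m^\eta$. The assumed bias bound therefore gives $V(t)\le Ct$ for $L\le t\le2m^\eta$, and
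$$
|V(t)-t|\le Cm^{1/2}|E_tT-M(\delta_t)|+Cm^{-1/2+5\eta}\qquad(L\le t\le m^\eta).
$$
Since $Z_m\le2m^\eta$ on $\Omega$, the function $V$ is nonincreasing beyond $2m^\eta$. Hence
$$
|V(t)-t|\le Ct\le Cm^{-1/2}t^k\qquad(t>m^\eta).
$$
In particular $V$ is $|\lambda|$-integrable. Now $e^{tZ_m-t^2/2}=\varphi(Z_m-t)/\varphi(Z_m)$, so Fubini's theorem and (\ref{d1}) give $\int V\,d\lambda\ge0$. Using (\ref{d1}) again,
$$
1\le\int\{V(t)-t\}\,\lambda(dt)\le\int|V(t)-t|\,|\lambda|(dt).
$$
The two bounds on $|V(t)-t|$ and (\ref{d2}) now give (\ref{key}). \hfill$\Box$\\[.1in]

\noindent{\bf Proof of Theorem 2:} Take $w=(\pi c/2)(\log m)^{1/2}$. By (\ref{tc}), $t(\delta)\ge\{2/\pi-o(1)\}w$ on $K_m(c)$. The upper bound follows from (\ref{bias}) and from (\ref{prof}) with $\gamma=2/\pi$.

For the lower bound, choose $c'>c$ and $\alpha_+>\pi^2/8$ with $\alpha_+c'^2<1/2$. Take $\gamma=2$, and take $\eta$ so small that the last term in (\ref{key}) tends to zero. Then, for large $m$, every $T\in\mathcal T_m$ has either $\Bias_m(T,c)>m^{-1/2}$ or
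$$
1/2\le Cm^{1/2+\alpha_+c'^2}\,\Bias_m(T,c).
$$
Let $c'\downarrow c$ and $\alpha_+\downarrow\pi^2/8$. \hfill$\Box$\\[.1in]

\noindent{\bf Proof of Theorem 3:} Put $a=\pi^2c^2/8<1/2$. The upper bound holds because $K_m(c_1)\subset K_m(c)$. If the lower bound fails, then $\Bias_m(T,c_1)\le m^{-1/2-a-\zeta}$ along a subsequence, for some $\zeta\in(0,1/2-a)$.

Choose $\gamma>c_1/c$, and choose $\alpha_+>\pi^2/8$ with $\alpha_+c^2<a+\zeta$. Let $\alpha_-$ be given by Lemma 4. Next choose $c'>c$ with $\alpha_-c'^2<a$ and $\alpha_+c'^2<a+\zeta$, and choose $\eta$ so that the last term in (\ref{key}) tends to zero. For $\gamma L\le t\le m^\eta$ we have $\delta_t\in K_m(c_1)$. Splitting the integral in (\ref{key}) at $\gamma L$ and using (\ref{d2}) gives
$$
1\le m^{-a+\alpha_-c'^2+o(1)}+Cm^{-a-\zeta+\alpha_+c'^2}+o(1)
$$
along the subsequence. The right side tends to zero, which is a contradiction. \hfill$\Box$\\[.1in]

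\noindent{\bf Proof of Theorem 4:} Lemma 3 with $\chi(x)=x_-$ gives $E_\delta U_-=\tau E(t+Z)_-+o(m^{-1})$ on $K_m(c)$, where $t=t(\delta)$. The function $E(t+Z)_-$ is decreasing and equals $\exp\{-t^2/2+o(t^2)\}$ as $t\to\infty$. Part (i) follows from $U_+=U+U_-$, Lemma 2 and (\ref{tc}).

For (ii), $T\ge0$ implies $T-U\ge U_--(U-T)_+$. This settles the first case, since $t=\{c+o(1)\}(\log m)^{1/2}$. In the second case, $\bar\delta$ is obtained from $\delta'$ by replacing the first coordinate $A'$ with $A'_+$, except on an event of probability smaller than every power of $m^{-1}$. Taylor's theorem and the proof of Lemma 2 give
$$
M_1(\bar\delta)=U+M_1^{(1)}(\delta)A'_-+O_*(m^{-1}).
$$
Since $M_1^{(1)}(\delta)>0$ for large $m$, we get $E_\delta(U-T)_+=O(m^{-1})$, and the first case applies. \hfill$\Box$

\begin{center}{\sc References}\end{center}
\begin{description}
\item{\sc Aizenberg, L.} (1993). {\em Carleman's Formulas in Complex Analysis}, Kluwer.
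\item{\sc Berger, J.O.} (1990). On the inadmissibility of unbiased estimators, {\em Statist. Probab. Lett.} {\bf 9}, 381-4.
\item{\sc Bikelis, A.} (1966). Estimates of the remainder term in the central limit theorem, {\em Litovsk. Mat. Sb.} {\bf 6}, 323-46.
\item{\sc Bode, H.W.} (1945). {\em Network Analysis and Feedback Amplifier Design}, Van Nostrand.
\item{\sc Das, K., Jiang, J. \& Rao, J.N.K.} (2004). Mean squared error of empirical predictor, {\em Ann. Statist.} {\bf 32}, 818-40.
\item{\sc Datta, G.S. \& Lahiri, P.} (2000). A unified measure of uncertainty of estimated best linear unbiased predictors in small area estimation problems, {\em Statistica Sinica} {\bf 10}, 613-27.
\item{\sc Fay, R.E. \& Herriot, R.A.} (1979). Estimates of income for small places: an application of James--Stein procedures to census data, {\em J. Am. Statist. Assoc.} {\bf 74}, 269-77.
\item{\sc Hall, P. \& Maiti, T.} (2006). Nonparametric estimation of mean-squared prediction error in nested-error regression models, {\em Ann. Statist.} {\bf 34}, 1733-50.
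\item{\sc Hartung, J.} (1981). Nonnegative minimum biased invariant estimation in variance component models, {\em Ann. Statist.} {\bf 9}, 278-92.
\item{\sc Hirose, M.Y. \& Lahiri, P.} (2018). Estimating variance of random effects to solve multiple problems simultaneously, {\em Ann. Statist.} {\bf 46}, 1721-41.
\item{\sc Jacob, P.E. \& Thiery, A.H.} (2015). On nonnegative unbiased estimators, {\em Ann. Statist.} {\bf 43}, 769-84.
\item{\sc Jiang, J., Lahiri, P. \& Nguyen, T.} (2018). A unified Monte-Carlo jackknife for small area estimation after model selection, {\em Ann. Math. Sci. Appl.} {\bf 3}, 405-38.
\item{\sc Jiang, J., Lahiri, P. \& Wan, S.-M.} (2002). A unified jackknife theory for empirical best prediction with M-estimation, {\em Ann. Statist.} {\bf 30}, 1782-810.
\item{\sc Lahiri, S.N. \& Maiti, T.} (2006). Nonnegative mean squared prediction error estimation in small area estimation, arXiv:math/0604075.
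\item{\sc LaMotte, L.R.} (1973). On non-negative quadratic unbiased estimation of variance components, {\em J. Am. Statist. Assoc.} {\bf 68}, 728-30.
\item{\sc Molina, I., Rao, J.N.K. \& Datta, G.S.} (2015). Small area estimation under a Fay--Herriot model with preliminary testing for the presence of random area effects, {\em Survey Methodology} {\bf 41}, 1-19.
\item{\sc Polyanskiy, Y. \& Wu, Y.} (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens, arXiv:1902.05616.
\item{\sc Prasad, N.G.N. \& Rao, J.N.K.} (1990). The estimation of the mean squared error of small-area estimators, {\em J. Am. Statist. Assoc.} {\bf 85}, 163-71.
\item{\sc Rudi, A. \& Ciliberto, C.} (2021). PSD representations for effective probability models, {\em Adv. Neural Inf. Process. Syst.} {\bf 34}.
\end{description}

\end{document}
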